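\documentclass[11pt,conference,onecolumn]{IEEEtran}
\usepackage[margin=.9in]{geometry}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\up}[1]{{\uparrow}#1}
\newcommand{\dn}[1]{{\downarrow}#1}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pf}{\noindent{\em Proof: }}
\newcommand{\done}{\hfill$\square$\medskip}
\allowdisplaybreaks

\begin{document}

\title{Implicit Communication among Controllers\\ with Tree-Structured Foresight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several controllers each know part of an i.i.d.\ source in advance. They can inform one another only through their actions, which everyone observes without noise. We determine the achievable empirical distributions for any number of controllers with finite alphabets, under two assumptions. First, past source symbols become public. Second, knowledge is arranged in a tree: each node carries a source known to the controllers below it, and branches are conditionally independent given the sources above them. A distribution is achievable if and only if it is a limit of outcomes of one-shot conversations that satisfy one entropy inequality per non-root node. These conversations have unbounded length, but we show that the optimal score of a team game in this setting is computable.

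For trees of depth one, which include independent private sources, the past source is not needed. At depth two it can raise the score. We solve a two-sided version of online matching pennies. For two controllers, we also show that the characterization holds for all action alphabets exactly when the sources are conditionally independent given their common part.
\end{abstract}

\section{Introduction}

An action can do a job and deliver a message at the same time. Gossner, Hern\'andez and Neyman \cite{GHN03,GHN06} and Cuff and Zhao \cite{CZ} found the exact tradeoff when one controller knows the source and the other only listens. With source $X$ and actions $A$ and $B$, the constraint is $H(A|X,B)\geq I(X;B)$. What replaces this inequality when every controller knows something that the others need? Each of them is then both a speaker and a listener, and what is worth saying depends on what has been heard.

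\subsection{A Two-Sided Penny Game}

Alice and Bob each hold a long sequence of fair bits, and the two sequences are independent. Each player sees his or her own sequence in full. In round $i$ they simultaneously guess each other's $i$th bit, and they earn a point if both are right. The guesses are then shown. No other communication is permitted. Without foresight the best average score is $1/2$. How much better can they do with it?

The one-sided game of \cite{GHN03} has value $t\approx.8107$, the root in $(1/4,1)$ of
\begin{equation}\label{eq t}
h(t)+(1-t)\log 3=1,
\end{equation}
where $h$ is the binary entropy and logarithms are to base two. We will see that the two-sided game has value $t^2+(1-t)^2/3\approx.6692$, whether or not past bits are shown.

This is one instance of our main result, Theorem~\ref{theorem main}, which covers any number of controllers with tree-structured knowledge and a revealed past. Every group in the tree has a budget. The entropy left in its actions must pay for what its conversation reveals about its sources to those outside it, and nothing else is required. In particular, a group may discuss matters internally at no charge to its own budget, even though every action is public.

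Theorem~\ref{theorem compute} turns this characterization into an algorithm. Cuff and Zhao discovered that the listener in their game gains nothing from seeing the past source. Section~\ref{section hidden} extends this to all trees of depth one and shows that it can fail at depth two. Theorem~\ref{theorem dichotomy} shows that, for two controllers, the tree assumption is the exact limit of the characterization.

\section{Context and Illustrations}

The one-way problem has been extended to noisy observation of the actions \cite{LLB} and to side information at the listener \cite{LLW,LeTreust}. Larrousse, Lasaulce and Bloch \cite{LLB} pose the question for $K$ agents and describe its general form as out of reach. They note that even two agents who react to each other are much harder to treat. We know of no earlier exact solution in which several controllers have private foresight and signal to one another.

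When messages travel over dedicated links, two-way exchange is the subject of interactive source coding \cite{Kaspi,MI} and information complexity \cite{BR}. Our converse uses the embedding argument of that literature. Descriptions of unbounded interaction by separately concave functions are due to Aumann and Hart \cite{AH} and to Ma and Ishwar \cite{MI}. Braverman and Schneider \cite{BS} proved that two-party information complexity is computable. A tree requires beliefs about beliefs, which we discretize with the help of the mollification idea used for Bellman equations \cite{Krylov}.

Our code replaces random choices by messages that are recovered afterwards. This is the idea of bits-back coding \cite{HvC,TBB}, and it is related to source coding with feedforward \cite{MW}. Here the messages must be fixed before a conversation begins, and they are recovered only after its outcome has been played. We therefore organize the code by recursion.

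Two pictures may help to motivate the model.

\subsection{Partners with Private Hands}

Cuff and Zhao offer bidding in bridge as an illustration of implicit communication. Both partners hold cards, and each bid answers the previous one. If the hands are idealized as independent, this is a tree of depth one. So is a set of radio transmitters that each forecast their own independent fading and signal through their power levels.

\subsection{Divisions of a Firm}

The whole firm shares a forecast of the market. Each division also has a forecast for its region, and each plant knows its own order book. Production decisions are visible throughout the firm, and every forecast becomes public when its day has passed. How well can the firm do without holding a meeting? This is a tree of depth two.

\section{Tree of Controllers}

\subsection{Problem Statement}

The controllers $j=1,\ldots,K$ are the leaves of a finite tree with root $o$. For a node $v$, let $\up v$ be its strict ancestors, and let $\dn v$ consist of $v$ and its descendants. All other nodes are {\em outside} $v$. {\em Group} $v$ is the set of controllers in $\dn v$.

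The source $X=(X_v)$ has one component per node, possibly a constant. It is i.i.d.\ in time with distribution
\begin{equation}\label{eq tree}
p(x)=\prod_v p(x_v|x_{\up v}).
\end{equation}
All alphabets are finite, and each controller has at least two actions. Write $A=(A_1,\ldots,A_K)$, and write $A_{\dn v}$ for the actions of group $v$. At time $i=1,\ldots,n$, controller $j$ plays
\begin{equation}\label{eq strategy}
A_{j,i}=f_{j,i}\big(X_{\up j}^n,\,X_j^n,\,A^{i-1},\,X^{i-1}\big).
\end{equation}

We use the empirical coordination of \cite{CPC}. A distribution $Q(x,a)$ is achievable if for every $\epsilon>0$ there are $n$ and functions (\ref{eq strategy}) for which the empirical distribution $P_{X^n,A^n}$ satisfies
\[
\mathbf{P}\big(\|P_{X^n,A^n}-Q\|_{TV}>\epsilon\big)<\epsilon .
\]
The coordination set ${\cal P}$ consists of the achievable distributions. We write ${\cal P}_{\rm hid}$ for the set obtained when $X^{i-1}$ is removed from (\ref{eq strategy}). Both sets are closed. Common randomness enlarges neither, since it can be fixed at its best value.

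For a reward $\pi(x,a)$, the {\em optimal score} is the supremum over $n$ and strategies of the expected average reward. It equals the maximum of $\E\,\pi(X,A)$ over the coordination set, because repeating a strategy achieves its expected empirical distribution.

\subsection{Conversations}

A {\em conversation} is a one-shot experiment with a single source letter $X$ and free public speech. Each node has a finite {\em seed} $R_v$. The seeds are independent of each other and of $X$. Put $Z_v=(X_v,R_v)$.

There are finitely many turns $l=1,\ldots,L$, with fixed speakers $j(l)$. In turn $l$, controller $j=j(l)$ announces a function $T_l$ of $(Z_{\up j},Z_j,T^{l-1})$. Let $T=T^L$. At the end, each $A_j$ is a function of $(Z_{\up j},Z_j,T)$. Any finite random choice that is to be shared within group $v$ can be made with $R_v$.

The {\em surplus} of a node $v\neq o$ is
\begin{eqnarray*}
\Gamma_v & = & H(X_{\dn v},A_{\dn v}|T,Z_{\up v})-H(X_{\dn v}|X_{\up v})\\
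& = & H(A_{\dn v}|X_{\dn v},T,Z_{\up v})-I(X_{\dn v};T|Z_{\up v}).
\end{eqnarray*}
Choosing between two conversations with a coin in $R_o$ averages their distributions of $(X,A)$ and their surpluses. In the {\em silent} conversation, nobody speaks and the actions are independent and uniform. All of its surpluses are at least one bit.

We will often use the rectangle property of protocols.

\begin{lemma}\label{lemma rectangle}
Let $v\neq o$, and let $Z_{\rm out}$ collect the $Z_u$ outside $v$. Given $(Z_{\up v},T^l)$, the variables $Z_{\dn v}$ and $Z_{\rm out}$ are independent. They remain so under further conditioning on a function of $(Z_{\dn v},Z_{\up v},T^l)$ and a function of $(Z_{\rm out},Z_{\up v},T^l)$.
\end{lemma}

\pf They are independent given $Z_{\up v}$, by (\ref{eq tree}). Once $Z_{\up v}$ and the earlier announcements are fixed, each new condition restricts only one of the two.\done

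\section{Revealed Past}

\begin{theorem}\label{theorem main}
For every tree and every source of the form (\ref{eq tree}), the coordination set ${\cal P}$ is the closure of the set of distributions of $(X,A)$ produced by conversations that satisfy
\[
H(A_{\dn v}|X_{\dn v},T,Z_{\up v})\;\geq\; I(X_{\dn v};T|Z_{\up v})\qquad\mbox{for all } v\neq o .
\]
\end{theorem}

\subsection{Achievability}

Fix such a conversation, and let $Q$ be its distribution of $(X,A)$. By mixing in the silent conversation with small probability, we may assume that every $\Gamma_v>0$.

{\em Step 1: Supply and demand.} For numbers $a_v$ indexed by the nodes $v\neq o$, write $\bar a_v=\sum_{u\in\dn v}a_u$. Define
\[
r_v=I(R_v;X,T,A|R_{\up v}),\qquad h_{l,v}=H(T_l|T^{l-1},Z_{\up v}).
\]
We claim that
\begin{equation}\label{eq balance}
\bar r_v-\sum_{l:\,j(l)\in\dn v}h_{l,v}=\Gamma_v .
\end{equation}
For the first term,
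\begin{eqnarray*}
\bar r_v & \stackrel{(a)}{=} & H(R_{\dn v})-H(R_{\dn v}|X,T,A,R_{\up v})\\
& \stackrel{(b)}{=} & H(R_{\dn v})-H(R_{\dn v}|X_{\dn v},A_{\dn v},T,Z_{\up v}).
\end{eqnarray*}
By Lemma~\ref{lemma rectangle}, the variables $R_{\dn c}$ for the children $c$ of $v$ are independent given $(X,T,A,R_{\up v},R_v)$. The chain rule and induction from the leaves then give (a). In (b), the lemma removes the outside sources and actions.

For the second term, a turn taken inside group $v$ is determined by $(Z_{\dn v},Z_{\up v},T^{l-1})$. Any other turn is independent of $Z_{\dn v}$ given $(Z_{\up v},T^{l-1})$. Hence
\begin{eqnarray*}
\sum_{l:\,j(l)\in\dn v}h_{l,v} & = & I(Z_{\dn v};T|Z_{\up v})\\
& = & H(R_{\dn v})+H(X_{\dn v}|X_{\up v})-H(X_{\dn v},A_{\dn v}|T,Z_{\up v})\\
& & {}-H(R_{\dn v}|X_{\dn v},A_{\dn v},T,Z_{\up v}).
\end{eqnarray*}
Subtracting proves (\ref{eq balance}).

{\em Step 2: Batches.} Fix $\delta>0$ and let $\rho_v=\max(r_v-\delta,0)$. A {\em batch} runs the conversation letter by letter on a segment of $k$ future source symbols. Its input is, for each $v\neq o$, a string of $\lfloor k\rho_v\rfloor$ bits known to group $v$. This string selects $R_v^k$ from a public codebook with i.i.d.\ entries distributed as $R_v$. The sequence $R_o^k$ is drawn publicly. For every fixed input, averaged over the codebooks, $(X^k,R^k,T^k,A^k)$ is exactly i.i.d.

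Before the batch is played, the sequences $T_1^k,\ldots,T_L^k$ must be made known to everyone, in order. To deliver $T_l^k$, let $v_1=j(l),v_2,\ldots$ be the path from the speaker up to a child of the root, and set $h_{l,v_0}=0$. The numbers $h_{l,v_e}$ are nondecreasing in $e$. For $e=1,2,\ldots$, group $v_e$ publishes a fresh random hash of $T_l^k$ consisting of
\[
\lceil k(h_{l,v_e}-h_{l,v_{e-1}}+\delta)\rceil
\]
bits. The group of the parent of $v_e$ knows $Z_{\up v_e}^k$ and the earlier turns, and it now holds at least $k(h_{l,v_e}+\delta)$ hash bits. By the Slepian--Wolf theorem \cite{EGK}, it recovers $T_l^k$ with probability $1-o(1)$. It can then supply the next hash. After the last hash, everyone knows $T_l^k$.

Call each hash a {\em transmission}. Step 3 explains how transmissions are sent. Let $M$ be their number in one batch, and let $c_v$ be the total rate of those assigned to node $v$. The rates telescope, so $\bar c_v=\sum_{l:\,j(l)\in\dn v}h_{l,v}+O(\delta)$. By (\ref{eq balance}) we can fix $\delta$ and $\theta\in(0,1)$ such that
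\begin{equation}\label{eq theta}
\bar c_v<\theta\,\bar\rho_v\qquad\mbox{for all } v\neq o .
\end{equation}

When the segment arrives, the controllers play $A^k$. Afterwards everyone knows $(X^k,T^k,A^k)$, and they decode the inputs from the root downward by joint typicality. A wrong codeword for $v$ is independent of $(X^k,T^k,A^k,R_{\up v}^k)$. Also $\rho_v<r_v=I(R_v;X,T,A,R_{\up v})$ unless the input is empty. So the packing lemma \cite{EGK} shows that decoding succeeds with probability $1-o(1)$.

A batch therefore consumes transmissions before it is played, and publishes its input afterwards.

{\em Step 3: Carriers.} A {\em carrier of size $m$} is a scheme that occupies a fixed interval of time and uses only the source symbols of that interval and fresh common randomness. It starts with $\lfloor m\rho_v\rfloor$ bits known to group $v$, for each $v\neq o$. It ends with all these bits known to everyone, except with a probability that vanishes as $m\to\infty$, uniformly in the bits.

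A bit known to group $v$ may be put in the slot of any $u\in\dn v$. Filling the slots from the leaves upward, we see that a carrier can take $b_v$ bits from each group $v$ whenever
\begin{equation}\label{eq load}
\bar b_v\leq\sum_{u\in\dn v}\lfloor m\rho_u\rfloor\qquad\mbox{for all } v\neq o .
\end{equation}

A carrier of level $0$ ignores $Q$. Each bit is signaled in one time step by a controller who knows it. This takes at most $\beta m$ steps, where $\beta=\sum_v\rho_v$.

Fix $N$ so large that $\theta'=\theta(N+M)/N<1$. A carrier of level $d+1$ and size $m$ divides its input among $N$ batches of length $k=m/N+O(1)$. It then proceeds as follows.
\begin{enumerate}
\item It runs $N+M-1$ carriers of level $d$ and size $\theta k$, one after another. The $i$th of them carries transmission number $i-b+1$ of batch $b$, for every $b\in\{1,\ldots,N\}$ with $1\leq i-b+1\leq M$.
\item It plays the $N$ batches, which publishes its input.
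\end{enumerate}
The transmissions of each batch occur in their proper order. Each transmission number appears at most once in a given level-$d$ carrier, so the load of that carrier has $\bar b_v\leq k\bar c_v+M$. By (\ref{eq theta}), condition (\ref{eq load}) holds at size $\theta k$ when $k$ is large.

To bound the error, give each level-$d$ carrier the load it would receive if no error had occurred. This load depends only on the input and on the source symbols and randomness of the $N$ batches. It is therefore independent of that carrier's own source symbols and randomness. By induction, each such carrier fails with probability $o(1)$. So does each decoding step of Step 2. The number of these events does not grow with $m$, and if none occurs, the input is delivered. This completes the construction.

{\em Step 4: Coordination.} Run a carrier of level $d\geq1$ on a constant input. It lasts at least $m-O(1)$ steps. At most $\beta(\theta')^d m+O(1)$ of them belong to carriers of level $0$. All other steps belong to a bounded number of batches, and the empirical distribution of each batch converges to $Q$ in probability. Letting $m\to\infty$ and then $d\to\infty$ shows that $Q\in{\cal P}$.

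\subsection{Converse}

Take any strategies of length $n$. Fix $v\neq o$, and let $U_i=(X^{i-1},A^{i-1},X_{\up v}^n)$. Then
\begin{eqnarray}
nH(X_{\dn v}|X_{\up v}) & = & I(X_{\dn v}^n;X^n,A^n|X_{\up v}^n)\nonumber\\
& = & \sum_{i=1}^n I(X_{\dn v}^n;X_i,A_i|U_i)\nonumber\\
& \stackrel{(a)}{=} & \sum_{i=1}^n H(X_{\dn v,i},A_{\dn v,i}|U_i).\label{eq converse}
\end{eqnarray}
Here $(X_i,A_i)$ denotes all sources and actions at time $i$. For (a), the proof of Lemma~\ref{lemma rectangle} shows that $X_{\dn v}^n$ and $X_{\rm out}^n$ are independent given $U_i$. Given $U_i$, the first determines $(X_{\dn v,i},A_{\dn v,i})$, and the second determines the rest of $(X_i,A_i)$.

We now build a conversation that simulates the strategies on an artificial source sequence. The root seed contains a uniform time $\tau\in\{1,\ldots,n\}$ and a full source sequence, which is used at the times before $\tau$. The real letter $X$ is placed at time $\tau$. At each later time, the symbol of node $u$ is generated from the symbols of its ancestors with a fresh part of $R_u$. The controllers announce their actions at times $1,\ldots,\tau-1$ in order, and fill the remaining turns with blanks. They then play their actions for time $\tau$.

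The resulting $(X,A)$ has distribution $\E\,P_{X^n,A^n}$. Given $\tau=i$, the pair $(T,Z_{\up v})$ consists of $U_i$ and of additional randomness that is independent of the simulated play given $U_i$. Thus (\ref{eq converse}) says that $\Gamma_v=0$. Every achievable $Q$ is a limit of such distributions, and the theorem is proved.\done

When knowledge is nested, the auxiliary variables can be eliminated.

\begin{corollary}\label{corollary nested}
Suppose controller $k$ knows $Y_k^n$, where $Y_1=X$ and each $Y_{k+1}$ is a function of $Y_k$. With the past revealed, a distribution with the correct source marginal is achievable if and only if
\[
H(A_1,\ldots,A_{k-1}|X,A_k,\ldots,A_K)\geq I(X;A_k,\ldots,A_K|Y_k),\qquad k=2,\ldots,K .
\]
\end{corollary}

\pf Take a path $v_K=o,v_{K-1},\ldots,v_1$, where $v_k$ carries $Y_k$ and $v_1$ is controller $1$. For $k\geq2$, attach controller $k$ to $v_k$ as a leaf with a constant source. The constraints at these leaves always hold.

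At $v=v_{k-1}$, Lemma~\ref{lemma rectangle} lets us add $A_{\geq k}$ to the conditioning, so
\[
\Gamma_v\leq H(X,A_{<k}|Y_k,A_{\geq k})-H(X|Y_k)=H(A_{<k}|X,A_{\geq k})-I(X;A_{\geq k}|Y_k).
\]
Equality holds for every $k$ if controller $1$ draws $A$ from $Q(a|x)$ and announces each $A_k$, $k\geq2$, enciphered with the one-time pad $R_{v_k}$.\done

\section{Hidden Past}\label{section hidden}

In a tree of depth one, the controllers share $X_o$ and have private sources that are independent given $X_o$. The causal setting of \cite{CZ} is the case of two controllers and a single nonconstant source.

\begin{theorem}\label{theorem hidden}
If every controller is a child of the root, then ${\cal P}_{\rm hid}={\cal P}$.
\end{theorem}

\subsection{Achievability}

Only ${\cal P}\subseteq{\cal P}_{\rm hid}$ needs proof. Take a conversation with positive surpluses, and let $V_l=(Z_o,T^l)$. By Lemma~\ref{lemma rectangle}, the distribution of $T_l$ given $(X,V_{l-1})$ depends only on $(X_{j(l)},V_{l-1})$. Likewise, given $(X,V_L)$ the actions are independent, and $A_j$ has distribution $p(a_j|x_j,v_L)$. Since $\Gamma_j>0$, there are rates with
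\[
\kappa_l>I(X_{j(l)};T_l|V_{l-1}),\qquad \sum_{l:\,j(l)=j}\kappa_l<H(A_j|X_j,V_L).
\]
We use blocks of length $k$ and two selection rules, each with fresh common randomness at every use. Both are analyzed with Jensen's inequality, as in \cite{YAG}.

{\em Describing a turn.} Let $\mu$ be the desired product distribution of $T_l^k$ given $(X_{j(l)}^k,V_{l-1}^k)$, and let $\nu$ be the one given $V_{l-1}^k$ alone. Draw $N=2^{\lceil k\kappa_l\rceil}$ public codewords from $\nu$. The speaker picks one with probability proportional to $w=\mu/\nu$. Averaged over the codebook, a sequence $y$ is picked with probability at least
\[
\frac{N\mu(y)}{w(y)+N-1}\geq\frac{\mu(y)}{1+w(y)/N}.
\]

{\em Embedding a message.} Let $\mu$ be the desired product distribution of $A_j^k$ given $(X_j^k,V_L^k)$. Hash the action sequences uniformly into $N$ bins, where $N$ is the product of the codebook sizes for the turns of $j$. Controller $j$ samples from $\mu$ restricted to the bin named by its message. For any fixed message, averaged over the hash, $y$ is picked with probability at least $\mu(y)/(1+N\mu(y))$.

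If there is no candidate of positive weight, the controller acts arbitrarily. By the law of large numbers and the choice of rates, $w(y)/N$ and $N\mu(y)$ tend to zero in probability under the desired joint distributions. Each rule thus produces its desired distribution up to an expected total variation of $o(1)$.

Use $B$ blocks. For $b>L$, the codeword index of turn $l$ for block $b$ is sent during block $b-L+l-1$. Each speaker then knows the earlier turns when it needs them, and the whole conversation is known before block $b$ is played. In the first $L$ blocks the indices are written directly into the actions, which is possible because the total rate of each controller is below the logarithm of its number of actions. In later blocks they are embedded by the second rule.

The intended indices do not depend on the hashes. Hence blocks $L+1,\ldots,B$ are within $o(1)$ in total variation of i.i.d.\ copies of $(X,A)$. No past source symbol was used. Let $k\to\infty$ and then $B\to\infty$.\done

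\begin{corollary}
With the past either revealed or hidden, the two-sided penny game has optimal score $t^2+(1-t)^2/3$, where $t$ solves (\ref{eq t}).
\end{corollary}

\pf Call the sources $X,Y$ and the guesses $A,B$. Given $(R_o,T)$, let $\mu$ be the distribution of $(X,A)$ and $\nu$ that of $(B,Y)$. The two pairs are conditionally independent, and a point is scored when they are equal. The score is therefore
\[
\E\langle\mu,\nu\rangle\leq\tfrac12\E\|\mu\|_2^2+\tfrac12\E\|\nu\|_2^2,
\]
and the constraints are $\E H(\mu)\geq1$ and $\E H(\nu)\geq1$.

Let $\mu_s=(s,\frac{1-s}3,\frac{1-s}3,\frac{1-s}3)$. We use the solution of the four-state Curie--Weiss--Potts model \cite{EW,CET}: for every $s\in(3/4,1)$ there is $\alpha>0$ such that $\mu_s$ maximizes $\alpha\|\mu\|_2^2+H(\mu)$ over all distributions on four points. Since $t>3/4$ and $H(\mu_t)=1$, the score is at most $\|\mu_t\|_2^2$.

To attain it, the players announce versions $\hat X,\hat Y$ of their bits, each flipped with probability $2(1-t)/3$. Alice chooses $A$ so that $(X,A)$ equals $(\hat X,\hat Y)$ with conditional probability $t$, and equals each other pair with probability $(1-t)/3$. Bob does the same with $(B,Y)$. Then $\mu=\nu$ is a permutation of $\mu_t$.\done

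\subsection{A Tree of Depth Two}

Feedforward is known to help in some multiterminal problems \cite{VP}, and it does so here. Let $S,U,W$ be independent fair bits. Alice and Bob form a group that knows $S$. Alice also knows $U$, Bob also knows $W$, and Carol knows nothing. Their actions $A,B,C$ are binary, and they score when $B=U\oplus W$ and $C=S$.

With the past revealed, the optimal score is $1$. Alice plays $A_i=S_{i+2}\oplus U_{i+1}$. Bob learns $U_{i+1}$ at once, and Carol learns $S_{i+2}$ when $U_{i+1}$ is revealed.

With the past hidden, suppose the score is $1-\epsilon\geq1/2$. Let $D=U\oplus W$. Since $C^n$ is a function of $(A^n,B^n)$, Fano's inequality bounds both $H(B^n|D^n)$ and $H(S^n|A^n,B^n)$ by $nh(\epsilon)$.

Next, $B_i\oplus W_i$ is an estimate of $U_i$ computed from $(S^n,W^n,A^{i-1},B^{i-1})$. By the rectangle property, $W^n$ is independent of $U^n$ given the other three variables. So $H(U^n|S^n,A^n,B^n)\leq nh(\epsilon)$ as well. Therefore
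\[
2n=H(S^n,U^n|D^n)\leq H(A^n)+H(B^n|D^n)+H(S^n,U^n|A^n,B^n)\leq n+3nh(\epsilon).
\]
This gives $h(\epsilon)\geq1/3$, so the score is below $.94$.

\section{Computing the Optimal Score}

Theorem~\ref{theorem main} places no bound on the seeds or on the number of turns. Listing conversations therefore gives only lower bounds on the score. This section supplies matching upper bounds. We make no claim of efficiency.

\begin{theorem}\label{theorem compute}
There is an algorithm that takes a tree, a rational source distribution of the form (\ref{eq tree}), and a rational reward, and computes the optimal score with revealed past to any prescribed accuracy.
\end{theorem}

The vectors $(\E\,\pi,(\Gamma_v))$ of conversations form a convex set, and the silent conversation has every $\Gamma_v\geq1$. By Lagrange duality, the optimal score is the minimum over $0\leq\lambda_v\leq2\|\pi\|_\infty$ of $J^*-\sum_v\lambda_vH(X_{\dn v}|X_{\up v})$. Here $J^*$ is the supremum over all conversations of
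\[
J=\E\,\pi(X,A)+\sum_{v\neq o}\lambda_vH(X_{\dn v},A_{\dn v}|T,Z_{\up v}).
\]
The function being minimized has an explicit Lipschitz constant in $\lambda$. It thus suffices to approximate $J^*$ for a fixed rational $\lambda$.

\subsection{States and Moves}

A {\em state} of a leaf $j$ is a pair $s_j=(x_j,a_j)$, where $a_j$ is an action or the symbol $*$ for ``undecided.'' A state of an internal node is $s_v=(x_v,(\sigma_c))$. It lists, for each child $c$, a distribution $\sigma_c$ on the states of $c$. All distributions on states are finitely supported.

A distribution $\sigma$ on root states {\em generates} states for the whole tree: draw $s_o$ from $\sigma$, draw each child's state independently from its $\sigma_c$, and continue downward. Reading $*$ as a fixed default action, define
\[
J(\sigma)=\E\,\pi(X,A)+\sum_{v\neq o}\lambda_vH(X_{\dn v},A_{\dn v}|\sigma_v).
\]
This is linear in $\sigma$. Conditioning on $s_{\up v}$ in place of $\sigma_v$ gives the same value.

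A {\em move} from a state is a distribution of a new state, defined recursively. We say that $\sigma'$ is {\em reachable} from $\sigma$ if $\sigma'=\sigma P_1\cdots P_k$ for kernels whose rows are moves.
\begin{itemize}
\item A leaf keeps $x_j$. It may change $a_j$ at random if $a_j=*$, and otherwise stays put.
\item An internal node replaces one entry $\sigma_c$ by a random $\sigma_c'$ whose mean is reachable from $\sigma_c$. Finite mixtures of such moves are also moves.
\end{itemize}
The pairs $(\sigma,\sigma')$ with $\sigma'$ reachable from $\sigma$ form a convex set, because moves can be mixed and staying put is a move.

In the {\em initial} states, all actions are undecided and each $\sigma_c$ is the distribution of $s_c$ given $X_{\up c}$. Let $\sigma^0$ be the distribution of the initial root state.

\begin{lemma}\label{lemma states}
$J^*$ is the supremum of $J(\sigma)$ over $\sigma$ reachable from $\sigma^0$. Moreover, let the states generated by any $\sigma^1$ serve as the source, with $X_v$ in $J$ read as the first component of $s_v$. Then for every $\sigma$ reachable from $\sigma^1$, some conversation has $J=J(\sigma)$.
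\end{lemma}

\pf Consider the following property after $l$ turns.
\begin{quote}
$(\star)$ Each $s_v$ is a function of $(T^l,Z_{\up v},Z_v)$, and each entry $\sigma_c$ is the distribution of $s_c$ given $(T^l,Z_{\up c})$.
\end{quote}
By Lemma~\ref{lemma rectangle}, it implies that the states in $\dn v$, given $(T^l,Z_{\up v})$, are generated by $\sigma_v$. So if $(\star)$ holds at the end, the two definitions of $J$ agree.

Given a conversation, define the states by $(\star)$ from the leaves upward. After the last turn, record the actions one leaf at a time. By Lemma~\ref{lemma rectangle}, a turn or an action of $j$ changes states only on the path from $j$ to the root. We claim that the new state of $v$, given $(T^l,Z_{\up v},Z_v)$, is distributed as a move from the old state. This is clear at $j$. For an ancestor with child $c$ on the path, the conditional mean of the new $\sigma_c$ is the distribution of the new $s_c$ given $(T^l,Z_{\up c})$. By induction this is $\sigma_cP$, where the rows of $P$ are mixtures of moves. The claim follows, so the final distribution of the root state is reachable from $\sigma^0$.

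In the other direction, $(\star)$ holds at the start. We show by induction that group $v$ can perform any move selected from $(T^l,Z_{\up v},Z_v)$. In doing so it preserves $(\star)$ for the entries below $v$, and it enciphers everything it says with fresh pads from seeds in $\dn v$.

A leaf simply uses its seed. An internal node uses $R_v$ to pick a term of the mixture. Suppose this term replaces $\sigma_c$ by $\sigma'\sim\nu$, with mean $\sigma_cP_1\cdots P_k$. Group $c$ performs the moves prescribed by $P_1,\ldots,P_k$. To an observer who holds only $Z_{\up c}$, its announcements are independent noise. So $s_c$ now has conditional distribution $\sigma_cP_1\cdots P_k$.

Using $R_c$, the group then draws $\sigma'$ with probability proportional to $\nu(\sigma')\sigma'(s_c)$ and announces it under a pad from $R_v$. By Bayes' rule, $\sigma'$ has distribution $\nu$ and is the new conditional distribution of $s_c$. Entries below $c$ are unaffected, since they already condition on everything that determines this announcement. Entries in other branches are unaffected by Lemma~\ref{lemma rectangle}. Only finitely many cases arise, so one fixed order of speakers serves them all, with enciphered blanks in the unused turns. Apply this at the root.\done

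\subsection{Finite Grids}

Working upward, we choose finite sets ${\cal S}_v$ of states. A leaf keeps all of its states. For an internal node, ${\cal S}_v={\cal X}_v\times\prod_cG_c$, where $G_c$ is a finite rational subset of the simplex $\Delta({\cal S}_c)$ that contains the point masses. A {\em grid move} is a move that uses only these states at every level.

Let ${\cal K}_v$ be the cone of functions on ${\cal S}_v$ whose mean is not increased by any grid move. By value iteration, the supremum of $\langle f,\sigma'\rangle$ over $\sigma'$ grid-reachable from $\sigma$ is $\langle f^*,\sigma\rangle$, where $f^*$ is the least member of ${\cal K}_v$ above $f$. By convex separation, the closure of the grid-reachable set is then
\begin{equation}\label{eq closure}
\{\sigma'\in\Delta({\cal S}_v):\ \langle\phi,\sigma'\rangle\leq\langle\phi,\sigma\rangle\mbox{ for all }\phi\in{\cal K}_v\}.
\end{equation}

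The closure of the set of grid moves from any state is a rational polytope that can be computed. This is clear at a leaf. If it holds at $c$, then ${\cal K}_c$ is polyhedral, and (\ref{eq closure}) is a rational polytope for each $\sigma\in G_c$. The mean map $\Delta(G_c)\to\Delta({\cal S}_c)$ is an affine surjection of polytopes and hence open. So the closure of the parent's moves on $c$ is the preimage of (\ref{eq closure}). Taking the convex hull over $c$ completes the induction. In particular, $f^*$ can be found by linear programming.

The difficulty is to round to a grid without paying for each of an unbounded number of moves. We avoid this cost with a rounding that respects the moves exactly. Call $F:\Delta({\cal S}_c)\to\mathbb{R}$ {\em admissible} if it is bounded and concave, and $F(\sigma P)\leq F(\sigma)$ for every kernel $P$ of grid moves. Let ${\cal C}_c$ be the closed cone generated by the differences $\nu-\delta_s$, where $\nu$ is a grid move from $s\in{\cal S}_c$. This cone is polyhedral and contains every $\sigma P-\sigma$.

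\begin{lemma}\label{lemma rounding}
Suppose some $\psi$ has $\langle\psi,d\rangle<0$ for all nonzero $d\in{\cal C}_c$. For rational $\epsilon\in(0,1)$ one can compute $G_c$ and a kernel $\Phi_c$ from $\Delta({\cal S}_c)$ to $G_c$ with two properties. First, $g\sim\Phi_c(\sigma)$ satisfies $\E\|g-\sigma\|_{TV}\leq3\epsilon$. Second, $\Phi_cF(\sigma)=\E F(g)$ is continuous and admissible whenever $F$ is admissible.
\end{lemma}

\pf Find $\psi$ by linear programming, scaled so that $\langle\psi,d\rangle\leq-3\|d\|_2$ on ${\cal C}_c$. Choose $b>0$ so that
\[
q(\sigma)=\tfrac12+b\big(\langle\psi,\sigma\rangle-\|\sigma\|_2^2\big)
\]
lies in $[0,1]$. The Hessian of $q$ is $-2b$ times the identity, and its derivative along $d\in{\cal C}_c$ is at most $-b\|d\|_2$.

Let $u$ be the uniform distribution. Let $\xi$ have an explicit $C^2$ density with compact support in the interior of the simplex. Let $G_c$ consist of $u$ and the vertices of a rational triangulation of mesh $\eta\leq\epsilon$. The kernel acts as follows.
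\begin{itemize}
\item With probability $1-\epsilon$, round $(1-\epsilon)\sigma+\epsilon\xi$ to a random vertex of its cell, preserving the mean.
\item With probability $\epsilon q(\sigma)$, output $u$.
\item Otherwise, output a uniformly chosen point mass.
\end{itemize}
The first property is immediate.

Write $\mathsf{S}F(\sigma)=\E F((1-\epsilon)\sigma+\epsilon\xi)$, and let $\hat F$ be the linear interpolation of $F$ on the triangulation. Let $\gamma\geq0$ be $F(u)$ minus the average of $F$ over the point masses. Then
\begin{equation}\label{eq rounding}
\Phi_cF=(1-\epsilon)\mathsf{S}F+(1-\epsilon)\mathsf{S}(\hat F-F)+\epsilon\gamma q+\mbox{constant}.
\end{equation}
The function $\mathsf{S}F$ is $C^2$ and concave. It is nonincreasing along ${\cal C}_c$, because a small step in a direction $\nu-\delta_s$ from an interior point is given by a kernel of grid moves.

Subtract from $F$ the affine function that agrees with it at the point masses. This changes neither $\gamma$ nor $\hat F-F$. The result is concave, nonnegative, and equal to $\gamma$ at $u$. It is at most $|{\cal S}_c|\gamma$, since $u$ is a mixture in which any given $\sigma$ has weight $1/|{\cal S}_c|$. A bounded concave function is Lipschitz away from the boundary. So for small $\eta$ we have $|\hat F-F|\leq C\gamma\eta$ on the region sampled by $\mathsf{S}$.

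Differentiating the density of $\xi$ now bounds the first and second derivatives of $\mathsf{S}(\hat F-F)$ by $C'\gamma\eta$. The constants are computable and do not depend on $F$. Take $\eta\leq\epsilon b/C'$. The second and third terms of (\ref{eq rounding}) then have a sum that is concave and nonincreasing along ${\cal C}_c$.\done

The hypothesis of the lemma holds at every node. At a leaf, take $\psi$ to be the indicator of $a_j=*$. At an internal node, take $\psi=\sum_cq_c(g_c)$, where $q_c$ is the function $q$ built for child $c$. Each $q_c$ is strictly concave and strictly decreasing along ${\cal C}_c$, so every nontrivial limit of grid moves lowers the mean of $\psi$. All the grids can thus be constructed.

Define a kernel $\Lambda_v$ from the states of $v$ to ${\cal S}_v$. At a leaf it is the identity. At an internal node it keeps $x_v$ and replaces each $\sigma_c$ independently by $g_c\sim\Phi_c(\sigma_c\Lambda_c)$.

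\begin{lemma}\label{lemma transfer}
If $\sigma'$ is reachable from $\sigma$ at node $v$, then $\sigma'\Lambda_v$ is in the closure of the set grid-reachable from $\sigma\Lambda_v$.
\end{lemma}

\pf By (\ref{eq closure}), it suffices to show that no move increases the mean of $\Lambda_v\phi$ for $\phi\in{\cal K}_v$. This is trivial at a leaf.

For a move on child $c$, fix the other arguments of $\phi$ to obtain a function $f$ on $G_c$. Let $F(\sigma)$ be the supremum of $\langle f,\nu\rangle$ over those $\nu\in\Delta(G_c)$ whose mean is grid-reachable from $\sigma$. Then $F$ is admissible, and $F=f$ on $G_c$ because $\phi\in{\cal K}_v$. So $\Phi_cf$ is continuous and admissible. If $\E\sigma_c'$ is reachable from $\sigma_c$, concavity and the induction hypothesis give
\[
\E\,\Phi_cf(\sigma_c'\Lambda_c)\leq\Phi_cf\big((\E\sigma_c')\Lambda_c\big)\leq\Phi_cf(\sigma_c\Lambda_c).
\]
Average over the other arguments.\done

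\subsection{Accuracy}

Let $J^G$ be the supremum of $J(\sigma)$ over $\sigma$ grid-reachable from $\sigma^0\Lambda_o$. Since $J$ is linear, $J^G$ has the form $\langle f^*,\sigma^0\Lambda_o\rangle$. The map $f\mapsto f^*$ is nonexpansive in the supremum norm, so $J^G$ can be computed to any accuracy. We show that $|J^G-J^*|\leq\omega(\epsilon)$ for an explicit $\omega$ that tends to zero.

Let $(s_v)$ be generated by any $\sigma$, and draw $\tilde s_v\sim\Lambda_v(s_v)$ independently at each node. Let $(\hat s_v)$ be generated by $\sigma\Lambda_o$. Couple $\tilde s$ and $\hat s$ from the root downward. As long as they agree, the next $\tilde s_c$ has conditional distribution $\sigma_c\Lambda_c$, while $\hat s_c$ has conditional distribution $g_c$. By Lemma~\ref{lemma rounding}, the two families differ with probability at most $\zeta=3\epsilon\cdot(\mbox{number of nodes})$.

A change of $\zeta$ in total variation changes a conditional entropy $H(U|W)$ by $O(\zeta\log(2|{\cal U}|/\zeta))$, whatever the alphabet of $W$ \cite{AF}. It changes $\E\,\pi$ by at most $2\zeta\|\pi\|_\infty$. Let $\omega(\epsilon)$ be the resulting bound on the change in $J$. It does not depend on the sizes of the grids.

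The families $s$ and $\tilde s$ have the same $(X,A)$, and $\tilde s_{\up v}$ is a noisy version of $s_{\up v}$. Conditioning on $\tilde s_{\up v}$ thus leaves at least as much entropy, and so $J(\sigma\Lambda_o)\geq J(\sigma)-\omega(\epsilon)$. Lemmas \ref{lemma states} and \ref{lemma transfer} give $J^*\leq J^G+\omega(\epsilon)$.

For the reverse inequality, take $\sigma=\sigma^0$. By Lemma~\ref{lemma states}, values arbitrarily close to $J^G$ are attained by conversations with source $(\hat s_v)$. Group $v$ can produce $\tilde s_v$ from $(X_{\up v},X_v)$ and an additional part of its seed. Given $\tilde s_{\up v}$, the additional seeds in $\up v$ are independent of everything else. Running the same conversation on $(\tilde s_v)$ therefore gives a conversation for the true source, and it loses at most $\omega(\epsilon)$. Thus $J^G\leq J^*+\omega(\epsilon)$, which proves Theorem~\ref{theorem compute}.\done

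\section{Beyond Trees}

Suppose two controllers know $X^n$ and $Y^n$ respectively, where $(X,Y)$ has an arbitrary distribution, and they play $A$ and $B$. Conversations still make sense, with one public and two private seeds. Let $V=(R_o,T)$. Let ${\cal D}$ be the closure of the set of distributions produced by conversations with
\begin{equation}\label{eq two}
H(A|X,V)\geq I(X;V|Y),\qquad H(B|Y,V)\geq I(Y;V|X).
\end{equation}
The right-hand sides are the rates of interactive source coding \cite{Kaspi}. Let $C$ be the G\'acs--K\"orner common part \cite{GK}, the connected component of $(X,Y)$ in the bipartite graph of pairs with positive probability.

\begin{theorem}\label{theorem dichotomy}
${\cal P}={\cal D}$ for all action alphabets if and only if $X$ and $Y$ are independent given $C$. The same holds for ${\cal P}_{\rm hid}$.
\end{theorem}

\pf If they are independent given $C$, put $C$ at the root of a tree of depth one. By Lemma~\ref{lemma rectangle}, (\ref{eq two}) is then the condition of Theorem~\ref{theorem main}, and Theorem~\ref{theorem hidden} applies.

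For the converse we use uncoded transmission, in the spirit of \cite{CES}. Let
\[
A_i=(X_{i+1},Y_i),\qquad B_i=(Y_{i+1},X_i),\qquad 1<i<n .
\]
Each controller reads its second component from the other's previous action. This achieves the distribution $Q$ with $A=(\tilde X,Y)$ and $B=(\tilde Y,X)$, where $(\tilde X,\tilde Y)$ is an independent copy of $(X,Y)$.

Suppose $Q\in{\cal D}$. In any conversation, the distribution given $V$ has the form $p(x,y|v)p(a|x,v)p(b|y,v)$. Such distributions form a compact set. Also, (\ref{eq two}) is equivalent to
\[
H(X,A|Y,V)\geq H(X|Y),\qquad H(Y,B|X,V)\geq H(Y|X),
\]
and the left-hand sides are averages of continuous functions on that set. By Carath\'eodory's theorem, $Q$ itself admits a finite $V$ with this factorization and these inequalities.

Now $B$ determines $X$ and is independent of $X$ given $(Y,V)$, so $H(X|Y,V)=0$. Put $W=(X,Y,V)$. Then $\tilde X$ and $\tilde Y$ are independent given $W$, and
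\[
H(\tilde X|\tilde Y)=H(X|Y)\leq H(X,A|Y,V)=H(\tilde X|W)=H(\tilde X|W,\tilde Y).
\]
So $\tilde X-\tilde Y-W$ is a Markov chain. By symmetry, so is $\tilde Y-\tilde X-W$. Hence $p(w|\tilde x,\tilde y)$ depends only on the common part $\tilde C$. The distribution of $(\tilde X,\tilde Y)$ given $\tilde C$ is therefore the same as given $(\tilde C,W)$. The latter is a product, since $\tilde C$ is a function of $\tilde X$.\done

Figure~\ref{figure summary} collects the results. The coordination set for other correlated sources remains open, as does the set for deeper trees with a hidden past.

\begin{figure}[h]
\centering\small
\begin{tabular}{|l||c|c|}
\hline
Knowledge & Past revealed & Past hidden\\ \hline\hline
Tree of depth one & Theorem~\ref{theorem main}; score computable & The same set\\ \hline
Deeper tree & Theorem~\ref{theorem main}; score computable & Can be smaller\\ \hline
Two controllers, not a tree & (\ref{eq two}) is not necessary & (\ref{eq two}) is not necessary\\ \hline
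\end{tabular}
\caption{The coordination set under different patterns of knowledge.}
\label{figure summary}
\end{figure}

\end{document}
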